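# Sparse Well Conditioned Null Space Bases for Extended Trust Region Subproblems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The eigenvalue method of Salahi, Taati and Wolkowicz for the extended trust region subproblem (**eTRS**) removes an active constraint $b^Tx=\beta$ using a basis of $b^\perp$ with two nonzeros per column. We determine how far this step can be improved when the basis is stored explicitly. Allow $s\ge2$ nonzeros per column and $r\ge2$ per row. Up to absolute constants, the best condition number that can be guaranteed for all $b\in\mathbb R^n$ is $n$ if $r=2$, is $\sqrt n$ if $s=2<r$, and is $1+\sqrt{n/(rs)}$ if $r,s\ge3$. Thus three nonzeros per column, or alternatively three per row, remove all dependence on $n$. In particular, the projected subproblem can always be written with at most nine times as many Hessian nonzeros and with a trust region matrix of bounded condition number. The constants are large.

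For $m$ linear constraints, we show that $m+1$ nonzeros per column can force a condition number arbitrarily close to $\sqrt{n-m+1}$. In contrast, there always exists a basis with $O(m/\epsilon^2)$ nonzeros per column and all singular values in $[1-\epsilon,1+\epsilon]$.

**Classification code:** 65F50, 65F35, 90C20, 90C26

## 1 Introduction

Consider the *extended trust region subproblem*

$$\min\{x^TAx+2a^Tx:\ \|x\|^2\le\delta,\ b^Tx\le\beta\},\tag{eTRS}$$

where $A$ is a large sparse symmetric matrix of order $n$ and $b\ne0$. Salahi, Taati and Wolkowicz [12] solve it with at most three generalized eigenvalue problems. Two of these locate the local minimizers of the trust region subproblem (**TRS**). The third treats the case of an active linear constraint. One substitutes $x=\hat x+Wy$, where $\hat x=\beta b/\|b\|^2$ and the columns of $W$ form a basis of $b^\perp$. This gives the *projected* TRS

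$$\min\{y^T\hat Ay+2\hat a^Ty:\ y^TBy\le\delta-\|\hat x\|^2\},\qquad \hat A=W^TAW,\quad B=W^TW,\tag{1.1}$$

with $\hat a=W^T(a+A\hat x)$.

Up to column scaling, the basis in [12, Section 4.2.3] is

$$e_j-(b_j/b_1)e_1,\quad j=2,\dots,n,\qquad\text{where } |b_1|=\max_i|b_i|.\tag{1.2}$$

Its columns are sparse, but $B$ can be dense and have condition number $n$. A Householder reflector avoids the ill conditioning if only matrix-vector products are needed. We ask what is possible when $W$, $\hat A$ and $B$ are wanted as explicit sparse matrices.

Sparse null space bases are a classical subject, see e.g. [5, 7]. For $m$ constraints, pivoting on a submatrix of maximal volume gives $m+1$ nonzeros per column and condition number at most $\sqrt{1+m(n-m)}$, see [8]. Howell [10] uses a basis of $b^\perp$ with two nonzeros per row, so that $\hat A$ stays sparse. Scott and Tůma [13] report experiments in which the accuracy of the null space method is traded against the density of the reduced Hessian. At the other extreme, Cheon and Shader [4] prove that an orthogonal matrix with a full column needs about $n\log_2n$ nonzeros. So a basis of $b^\perp$ with $O(n)$ nonzeros cannot in general be orthonormal. We know of no earlier result that makes such a basis well conditioned for all $b$ and $n$.

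We show that (1.2) is exactly optimal, in the worst case, among bases with two nonzeros per column. We then show that a third nonzero gives a bounded condition number, and that three nonzeros per row do so as well. These constructions lead to the full trade-off for one constraint. Finally we treat several constraints, the direction proposed in [12] for sequential quadratic programming. There a constant multiple of the classical sparsity $m+1$ suffices for a nearly orthonormal basis.

### 1.1 Notation and Preliminaries

We write $e$ for the vector of ones, $e_i$ for the unit vectors, $\|\cdot\|$ for the Euclidean and spectral norms, and $\kappa=\sigma_{\max}/\sigma_{\min}$. The number of nonzeros of $X$ is $\operatorname{nnz}(X)$, and $|X|$ is its entrywise absolute value. For a vector or a square matrix, $\operatorname{Diag}$ gives the diagonal matrix with the same entries or the same diagonal, respectively. All implied constants are absolute.

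An *$(s,r)$-basis* is a basis matrix with at most $s$ nonzeros in each column and at most $r$ in each row. Define

$$K_n(s,r):=\sup_{0\ne b\in\mathbb R^n}\ \inf\{\kappa(W): W\text{ is an }(s,r)\text{-basis of }b^\perp\}.$$

A basis is *stable* if its singular values lie between two positive absolute constants. The empty basis counts as stable.

If $W\in\mathbb R^{n\times(n-1)}$ and $W^Tb=0$, then

$$\sigma_{\min}(W)\ge\sigma\iff\|W^Tx\|\ge\sigma\operatorname{dist}(x,\mathbb Rb)\quad\text{for all }x.\tag{1.3}$$

To verify (1.3) it is enough to bound $\|x\|$ after subtracting a convenient multiple of $b$.

A zero entry $b_i$ is handled by the column $e_i$. If there are no zero entries, write $b=D\bar b$, where $D$ is diagonal, $1\le|D_{ii}|<2$, and each $\bar b_i$ is a power of two. A basis $\bar W$ of $\bar b^\perp$ gives the basis $D^{-1}\bar W$ of $b^\perp$. It has the same pattern and, within a factor two, the same singular values. So the following costs no generality in Sections 3 and 4.1.

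**Assumption 1.1.** We have $b_1\ge\dots\ge b_n>0$, and each *mass* $\mu_i:=b_i^2$ is an integer power of two.

### 1.2 Outline

Section 2 contains the lower bounds for one constraint. The two main constructions are Theorems 3.1 and 3.2. Section 4 determines $K_n(s,r)$ and applies the result to (1.1). Several constraints are treated in Section 5, whose main result is Theorem 5.3. Section 6 lists what remains open.

## 2 Lower Bounds for One Constraint

### 2.1 Two Nonzeros per Column

**Theorem 2.1.** Let $n\ge3$. Every $(2,\infty)$-basis of $e^\perp$ has $\kappa\ge\sqrt n$. The basis (1.2) has $\kappa\le\sqrt n$ for every $b$. Hence $K_n(2,\infty)=\sqrt n$.

*Proof.* For (1.2) we have $W^TW=I+gg^T$ with $g=(b_j/b_1)_{j\ge2}$. So $\kappa^2=1+\|g\|^2\le n$.

Now let $W$ be any $(2,\infty)$-basis of $e^\perp$. Its columns are independent multiples of vectors $e_i-e_j$. Thus $WW^T$ is the Laplacian of a weighted spanning tree, and $\kappa^2=\lambda_n/\lambda_2$ in terms of its eigenvalues. Choose a vertex $v$ whose removal leaves components of sizes $n_i\le n/2$.

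Suppose first that all $n_i\le(n-1)/2$. Then the $n_i$ are the sides of a possibly degenerate polygon, so $\sum n_i\zeta_i=0$ for some complex numbers $\zeta_i$ of modulus one. The vector equal to $\zeta_i$ on the $i$th component and to $0$ at $v$ is orthogonal to $e$. Let $\omega$ be the total weight of the edges at $v$. The Rayleigh quotients of this vector and of $e_v-e/n$ give

$$\lambda_2\le\frac{\omega}{n-1},\qquad\lambda_n\ge\frac{n\omega}{n-1}.$$

Otherwise some edge $vv'$, of weight $\omega$, splits the tree into equal halves. Let $\alpha$ be the total weight of the other edges at $v$ and $v'$, and let $l=n/2-1$. Consider the vectors equal to $q$ at $v$, to $p$ on the rest of its half, and to $-q$ and $-p$ correspondingly on the other half. They form a plane in $e^\perp$, on which the Rayleigh quotient is

$$\frac{\alpha(p-q)^2+4\omega q^2}{2(lp^2+q^2)}.$$

The two eigenvalues on this plane have sum $\frac12(\alpha(l+1)/l+4\omega)$ and product $\alpha\omega/l$. By the arithmetic-geometric mean inequality, their ratio $\varrho\ge1$ satisfies $\varrho+2+1/\varrho\ge4(l+1)=2n$. Hence $\lambda_n/\lambda_2\ge\varrho\ge2n-3\ge n$. ∎

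### 2.2 Sparse Rows

**Lemma 2.1.** Every $(\infty,2)$-basis $W$ of $e^\perp$ has $\kappa(W)\ge n/18$.

*Proof.* We may assume $n\ge18$. There are at most $2n$ nonzeros, and each of the $n-1$ columns has at least two. So at most two columns have more than two. The others form a forest of maximum degree two with at least $n-3$ edges, that is, a union of at most three paths. One path has vertices $0,\dots,p$ with $p\ge n/3-1\ge n/4$. Its interior vertices occur in no other columns.

Put $x_i=\sin(2\pi i/p)$ on this path and $x=0$ elsewhere. Then $x\perp e$ and

$$\|W^Tx\|^2\le\tfrac12\|W\|^2\sum_{i=1}^p(x_i-x_{i-1})^2=2\sin^2(\pi/p)\,\|W\|^2\|x\|^2.$$

Therefore $\kappa(W)\ge p/(\sqrt2\pi)\ge n/18$. ∎

**Lemma 2.2.** Let $b=(\sqrt{n-1},1,\dots,1)^T$. If an $(s,\infty)$-basis $W$ of $b^\perp$ has at most $r$ nonzeros in its first row, then $\kappa(W)^2\ge(n-1)/(2rs)$.

*Proof.* Each column $w$ satisfies $\sqrt{n-1}\,|w_1|=|\sum_{i>1}w_i|\le\sqrt s\,\|W\|$. So $\|W^Te_1\|^2\le rs\|W\|^2/(n-1)$. Since $\operatorname{dist}(e_1,\mathbb Rb)^2=1/2$, the claim follows from (1.3). ∎

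## 3 Stable Bases with Three Nonzeros

We arrange the coordinates in layers and let $W^Tx$ compare neighbouring layers of $x$. The component of $x$ along $b$ in each layer is controlled because the layer masses change geometrically. The remaining component is controlled by averaging along an expander.

### 3.1 Background on Expanders

We use the theorem of Gabber and Galil [6] in the form given in [9, Theorem 8.2]. Let $P_1,\dots,P_4$ be the matrices of the permutations of $\mathbb Z_q^2$ that send $(i,j)$ to

$$(i+2j,\,j),\quad(i+2j+1,\,j),\quad(i,\,j+2i),\quad(i,\,j+2i+1).$$

Then the eigenvalues of $\sum_l(P_l+P_l^T)$ on $e^\perp$ are at most $5\sqrt2$.

**Lemma 3.1.** For every $N=2^k$, $k\ge0$, there are $500$ permutation matrices $P$ of order $N$ such that the product of the matrices $\frac12(I+P)$ has norm at most $1/2$ on $e^\perp$.

*Proof.* If $N=q^2$, take the four matrices above and $P_5=I$. If $N=2q^2$, let them act on two copies of $\mathbb Z_q^2$, and let $P_5$ swap the copies. Since $8-5\sqrt2>0.9$, we have

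$$\sum_{l=1}^5\|f-P_lf\|^2\ge0.9\|f\|^2\qquad(f\perp e).$$

In the second case this follows by splitting $f$ into its even and odd parts under the swap.

Put $f_0=f$, $f_l=\frac12(I+P_l)f_{l-1}$ and $\eta_l=\|f_l-f_{l-1}\|$. The parallelogram law gives $\sum_l\eta_l^2=\|f\|^2-\|f_5\|^2$. Moreover,

$$\|f-P_lf\|\le2\|f-f_{l-1}\|+2\eta_l\le2(\eta_1+\dots+\eta_l).$$

By Cauchy–Schwarz, $0.9\|f\|^2\le60\sum_l\eta_l^2$. So $\|f_5\|^2\le0.985\|f\|^2$. Repeat this sweep $100$ times and use $0.985^{100}<1/4$. ∎

### 3.2 Layers and Transfer Matrices

Set $h:=502$. The mass of a set of coordinates is the sum of its $\mu_i$.

**Definition 3.1.** A *layering* cuts $1,\dots,n$ into consecutive *layers* $V_0,\dots,V_L$, whose masses $M_j$ are powers of two, and groups these into consecutive *stages*. A stage is either *short*, one layer with one coordinate, or *long*, $h$ layers of equal mass. We require $M_j\ge M_{j-1}/2$ whenever $|V_{j-1}|>1$.

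Layers of a prescribed mass are easy to cut. Let $M$ be a power of two with $\mu_i\le M\le\mu_i+\dots+\mu_n$. Then some sum $\mu_i+\dots+\mu_l$ equals $M$, because each partial sum and $M$ are both multiples of the next term.

Let $u_j\in\mathbb R^{V_j}$ be the unit vector $b|_{V_j}/\sqrt{M_j}$, and let $\rho_j=\sqrt{M_j/M_{j-1}}$. For $i\le j$, let $\tau(i,j)$ count the stages that begin at one of $V_{i+1},\dots,V_j$. Then

$$\tau(i,j)\ge\lfloor(j-i)/h\rfloor.\tag{3.1}$$

**Lemma 3.2.** For every layering there are matrices $T_j:\mathbb R^{V_{j-1}}\to\mathbb R^{V_j}$, $1\le j\le L$, with the following properties.

1. $\|T_j\|\le1$, $T_ju_{j-1}=u_j$ and $T_j^Tu_j=u_{j-1}$.
2. Each row of $T_j$ has at most two nonzeros, and only one if $V_j$ ends a long stage.
3. $\|T_j\cdots T_{i+1}y\|\le2^{1-\tau(i,j)}\|y\|$ for all $y\perp u_i$.

*Proof.* Divide $[0,1)$ into consecutive intervals $I_v$, $v\in V_j$, of lengths $\mu_v/M_j$. They are dyadic intervals, since the lengths are nonincreasing powers of two. Identify $e_v$ with the normalized indicator of $I_v$. This embeds $\mathbb R^{V_j}$ isometrically in $L^2[0,1)$ and sends $u_j$ to the constant $1$.

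Fix a stage and let $1/N$ be the length of its longest interval. Call the dyadic intervals of length $1/N$ *cells*.

Suppose that $V_j$, $j\ge1$, begins the stage. If $|V_{j-1}|=1$ or $M_j\ge M_{j-1}$, then every interval of $V_{j-1}$ is a union of cells, and we put $T_jf=f$. Otherwise $M_j=M_{j-1}/2$, and the intervals of $V_{j-1}$ have length at least $1/(2N)$. We then put

$$T_jf(t)=\tfrac12\big(f(t/2)+f((t+1)/2)\big).$$

In both cases $T_jf$ is constant on each cell, and its value there depends on at most two coordinates of $f$.

For the next $500$ layers of a long stage, put $T_jf=\frac12(f+f\circ\pi_j)$. Here the maps $\pi_j$ translate the cells according to the successive permutations of Lemma 3.1. For $v\in V_j$, both $I_v$ and $\pi_j(I_v)$ are dyadic intervals no longer than any interval of $V_{j-1}$. Each therefore lies within one such interval. So $T_j$ maps into $\mathbb R^{V_j}$ and has at most two nonzeros per row. For the last layer put $T_jf=f$. This proves item 2.

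All these maps are contractions that fix the constant $1$ and preserve integrals, which gives item 1.

The product of the $T_j$ over a whole stage, other than the first, has norm at most $1/2$ on functions of mean zero. For a long stage this is Lemma 3.1, because the first factor produces a function that is constant on cells. For a short stage the image is zero. The range $i+1,\dots,j$ contains at least $\tau(i,j)-1$ whole stages, which gives item 3. ∎

### 3.3 The Two Bases

Write the part of $x$ in layer $V_j$ as $x_j=\alpha_ju_j+y_j$, with $y_j\perp u_j$. By item 1, both $T_j$ and $T_j^T$ respect this splitting. A prime denotes the component orthogonal to the relevant $u_j$. We also use the fact that a matrix with entries $O(\theta^{|i-j|})$, for an absolute $\theta<1$, has norm $O(1)$.

**Theorem 3.1 (Three Nonzeros per Column).** For every $b\ne0$, the space $b^\perp$ has a stable $(3,\infty)$-basis.

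*Proof.* Take the short stage $V_0=\{1\}$, followed by long stages with layer masses $2\mu_1,4\mu_1,8\mu_1,\dots$. Suppose for now that the coordinates exactly fill the last stage. Define $W$ by $W^Tx=d=(d_1,\dots,d_L)$, where

$$d_j=x_j-\rho_jT_jx_{j-1}.\tag{3.2}$$

There are $n-1$ columns, each with at most three nonzeros. Also $W^Tb=0$ and $\|W\|\le1+\sqrt2$.

Subtract a multiple of $b$ from $x$ so that $\alpha_L=0$. We have $y_0=0$, since $|V_0|=1$. Equation (3.2) splits into

$$y_j=\rho_jT_jy_{j-1}+d_j',\qquad\alpha_{j-1}=\rho_j^{-1}(\alpha_j-u_j^Td_j).$$

Solve the first recurrence forwards and the second backwards. Since $\rho_{i+1}\cdots\rho_j=2^{\tau(i,j)/2}$, Lemma 3.2 gives

$$\|y_j\|\le\sum_{i=1}^j2^{1-\tau(i,j)/2}\|d_i\|,\qquad|\alpha_i|\le\sum_{j>i}2^{-\tau(i,j)/2}\|d_j\|.$$

By (3.1) both kernels decay geometrically. So $\|x\|=O(\|d\|)$, and $W$ is stable by (1.3).

In general, complete the last stage by appending copies of $b_n$. Build $\tilde W$ for the longer vector $\tilde b$. The equations (3.2) indexed by the original coordinates involve no appended coordinate, so they define a submatrix $W$ with $W^Tb=0$. Extend any $x$ to $\tilde x$, layer by layer, so that the other components of $\tilde W^T\tilde x$ vanish. Then $\|W^Tx\|=\|\tilde W^T\tilde x\|$ and $\operatorname{dist}(\tilde x,\mathbb R\tilde b)\ge\operatorname{dist}(x,\mathbb Rb)$. Hence $W$ is stable. ∎

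For sparse rows we transpose the $T_j$ and let the layer masses decrease.

> **Algorithm 3.1.** While coordinates remain:
>
> 1. Let $R$ be their total mass and $\mu$ their largest mass. Let $M$ be the power of two with $R/(4h)<M\le R/(2h)$.
> 2. If $\mu\le M$, cut a long stage with layer mass $M$. Otherwise cut a short stage.

**Theorem 3.2 (Three Nonzeros per Row).** For every $b\ne0$, the space $b^\perp$ has a stable $(\infty,3)$-basis in which at least $n/h$ rows have at most two nonzeros.

*Proof.* Apply Algorithm 3.1. A long stage leaves mass at least $R/2$, so the next value of $M$ is at least half the current one. Hence the output is a layering, and it ends with a short stage.

The layer masses, which equal $\max\{\mu,M\}$, are nonincreasing. Each layer takes at least the fraction $1/(4h)$ of the remaining mass. Therefore

$$\rho_j\le1,\qquad M_j/M_i\le4h\big(1-\tfrac1{4h}\big)^{j-i}\quad(i\le j).\tag{3.3}$$

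Define $W$ by $W^Tx=d=(d_1,\dots,d_L)$, where now

$$d_j=T_j^Tx_j-\rho_jx_{j-1}.$$

There are $n-|V_L|=n-1$ columns. Also $W^Tb=0$ and $\|W\|\le2$. A coordinate of $V_j$ occurs at most once in $d_{j+1}$ and at most twice in $d_j$. So each row has at most three nonzeros.

The rows in the last layer of a long stage have at most two nonzeros, and no layer of that stage has more coordinates. The row of a short stage also has at most two, because the preceding layer, if any, is a single coordinate. Indeed, if a short stage follows a long stage with layer mass $M$, then its mass exceeds $M/2$. That mass is thus at least $M$, and so are all earlier masses. This accounts for at least $n/h$ rows.

It remains to prove stability. Subtract a multiple of $b$ so that $\alpha_0=0$. The recurrence $\alpha_j=\rho_j\alpha_{j-1}+u_{j-1}^Td_j$ gives

$$|\alpha_j|\le\sum_{i=1}^j\sqrt{M_j/M_i}\,\|d_i\|.$$

Next, $y_L=0$ and

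$$y_{j-1}=\omega_j(T_j^Ty_j-d_j'),\qquad\omega_j:=\min\{\rho_j^{-1},\sqrt2\}.$$

To see this, note that $\omega_j=\rho_j^{-1}$ if $|V_{j-1}|>1$, while both sides vanish if $|V_{j-1}|=1$. We have $\omega_j=1$ unless $V_j$ begins a stage. The transpose of item 3 of Lemma 3.2 therefore gives

$$\|y_i\|\le\sum_{j>i}2^{\tau(i,j)/2}\,2^{1-\tau(i,j-1)}\|d_j\|\le\sum_{j>i}2^{2-\tau(i,j)/2}\|d_j\|.$$

By (3.1) and (3.3) both kernels decay geometrically. So $\|x\|=O(\|d\|)$. ∎

**Remark 3.1.** Both constructions are explicit and deterministic. After sorting and cutting the layers, each nonzero is located by at most one evaluation of a permutation and one binary search. We have not tried to reduce $h$, and we claim no practical advantage with the present constants.

## 4 The Trade-off and the Projected TRS

### 4.1 Characterization of the Trade-off

**Lemma 4.1.** Let $W_0$ be a stable basis of $(b_1,\dots,b_t)^\perp$, with $p\ge1$ of its rows marked. Then $W_0$ extends to a basis $W$ of $b^\perp$ with $\|W\|=O(1)$ and $\sigma_{\min}(W)=\Omega(\sqrt{p/n})$. New columns have two nonzeros and new rows at most three. Marked rows gain at most one nonzero, and unmarked rows gain none.

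*Proof.* Split $t+1,\dots,n$, in order, into generations $1,\dots,J$ of sizes $p,2p,4p,\dots$, the last possibly incomplete. Then $2^J\le2n/p$. Give the members of generation 1 distinct marked parents. Give each later coordinate a parent in the preceding generation, with at most two children per parent.

For a coordinate $v$ with parent $i$, add the column $e_v-(b_v/b_i)e_i$. The counts are as stated, and $\|W\|=O(1)$ because $b_v\le b_i$.

Let $d=W^Tx$. Let $x_0$ consist of the first $t$ coordinates of $x$, and let $x_j$ be its part in generation $j$. After subtracting a multiple of $b$ we have $\|x_0\|=O(\|d\|)$. Moreover $\|x_j\|\le\sqrt2\|x_{j-1}\|+\|d\|$. Summing geometric series gives $\|x\|=O(2^{J/2}\|d\|)$. ∎

**Theorem 4.1 (Sparsity versus Conditioning).** For $n\ge3$ and $r,s\ge2$,

$$K_n(s,r)=\begin{cases}\Theta(n)&\text{if }r=2,\\ \Theta(\sqrt n)&\text{if }s=2,\ r\ge3,\\ \Theta\big(1+\sqrt{n/(rs)}\big)&\text{if }r,s\ge3.\end{cases}$$

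*Proof.* The lower bounds are Lemma 2.1, Theorem 2.1 and Lemma 2.2. For the upper bounds we may take $r,s\le n$. Every basis below has norm $O(1)$.

1. *The pair $(2,2)$.* Use the columns $e_j-(b_j/b_{j-1})e_{j-1}$, $2\le j\le n$, and let $d=W^Tx$. Arrange that $x_1=0$. Then $|x_j|\le|x_{j-1}|+|d_j|$, so $\|x\|\le n\|d\|$.

2. *The pair $(2,3)$.* Apply Lemma 4.1 with $t=p=1$.

3. *The pairs $(3,r)$, $r\ge3$.* Apply Theorem 3.1 to the first $r$ coordinates. That basis has only $r-1$ columns, so all $r$ rows can be marked. Lemma 4.1 gives $\sigma_{\min}=\Omega(\sqrt{r/n})$.

4. *The pairs $(s,3)$, $s\ge3$.* Apply Theorem 3.2 to the first $s$ coordinates, and mark the rows with at most two nonzeros. Lemma 4.1 gives $\sigma_{\min}=\Omega(\sqrt{s/n})$. This also covers $r=4,5$.

5. *The pairs $(s,r)$, $s\ge3$, $r\ge6$.* Split the coordinates into $p=O(n/s)$ groups of size at most $\lfloor s/3\rfloor$. Let the orthonormal columns of $U$ be the normalized restrictions of $b$ to the groups, and write $b=Uc$. On each group take the basis of Theorem 3.2. Add the columns of $UW'$, where $W'$ is a $(3,r-3)$-basis of $c^\perp$ from case 3, or from Theorem 3.1 if $p\le r-3$. These blocks of columns are mutually orthogonal and together form an $(s,r)$-basis of $b^\perp$. Its least singular value is $\Omega(\min\{1,\sqrt{r/p}\})$. ∎

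### 4.2 Consequences for eTRS

**Corollary 4.1.**

1. For all $A$ and $b\ne0$, the projected problem (1.1) can be formed with
$$\operatorname{nnz}(\hat A)\le9\operatorname{nnz}(A),\qquad\operatorname{nnz}(B)\le9n,\qquad\kappa(B)=O(1).$$
2. Let $A=-e_1e_1^T$ and let $b$ be as in Lemma 2.2. Then every basis with at most $s$ nonzeros per column gives
$$\operatorname{nnz}(\hat A)\ge\Big(\frac{n-1}{2s\,\kappa(B)}\Big)^2.$$

*Proof.* If $w_i^T$ are the rows of $W$, then $\hat A=\sum_{i,j}A_{ij}w_iw_j^T$ and $B=\sum_iw_iw_i^T$. Also $\kappa(B)=\kappa(W)^2$. So Theorem 3.2 gives item 1. In item 2 we have $\operatorname{nnz}(\hat A)=\operatorname{nnz}(w_1)^2$, and Lemma 2.2 applies. ∎

Thus a sparse projected problem with a well conditioned trust region always exists, but in general it requires some long columns in $W$.

## 5 Several Linear Constraints

Let $\mathcal N\subset\mathbb R^n$ have codimension $m$, where $1\le m<n$. Eliminating one constraint at a time with Theorem 3.1, or with Theorem 3.2, gives a basis with at most $3^m$ nonzeros per column, or per row. Its condition number is $2^{O(m)}$, independently of $n$. For columns one can do much better.

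### 5.1 Bases with $m+1$ Nonzeros per Column

Vectors of minimal support in $\mathcal N$ have at most $m+1$ nonzeros. The next result therefore applies to every method that builds a basis from them.

**Theorem 5.1.** Let $n\ge m+2$ and $K<\sqrt{n-m+1}$. There is a subspace of codimension $m$ whose nonzero vectors all have at least $m+1$ nonzeros, and whose $(m+1,\infty)$-bases all have $\kappa>K$.

*Proof.* For $\gamma>1$, let $\mathcal N_\gamma$ be defined by $\sum_i\gamma^{ik}x_i=0$, $0\le k<m$. Any $m$ columns of this Vandermonde system are independent, which gives the first claim.

Consider a vector of $\mathcal N_\gamma$ with support $i_0<\dots<i_m$, and put $t_j=\gamma^{i_j}$. Up to a common factor, its nonzero entries are

$$\prod_{l\ne j}(t_j-t_l)^{-1}\sim\frac{(-1)^{m-j}}{t_j^{\,j}\,t_{j+1}\cdots t_m}\qquad(\gamma\to\infty).$$

So the line it spans tends to the line through $e_{i_0}-e_{i_1}$. Note that $i_1\le n-m+1$.

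Suppose that each $\mathcal N_\gamma$ has an $(m+1,\infty)$-basis with $\kappa\le K$. Scale these bases to norm one, and pass to a convergent subsequence with fixed supports as $\gamma\to\infty$. The limit is a $(2,\infty)$-basis of $e^\perp\subset\mathbb R^{n-m+1}$ with $\kappa\le K$. This contradicts Theorem 2.1. ∎

### 5.2 Nearly Orthonormal Sparse Bases

We first find an orthonormal basis whose entries are small in an $\ell_1$ sense. We then sample its entries, as in matrix sparsification [1], while keeping each column exactly in $\mathcal N$.

**Lemma 5.1.** The space $\mathcal N$ has an orthonormal basis $Q$ such that $\||Q|\|\le15\sqrt m$ and every column has $\ell_1$ norm at most $30\sqrt m$.

*Proof.* If $n<2m$, any orthonormal basis works. So let $n\ge2m$.

We first define an orthogonal matrix $H_p$ of each order $p$. Let $k$ be maximal with $2^{k+1}-1\le p$. Let $z_0=e_1,z_1,\dots,z_k$ be normalized indicators of disjoint sets of sizes $1,2,\dots,2^k$, and put $z_{-1}=z_k$. Set

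$$H_p=I+\sum_{j=0}^k(z_{j-1}-z_j)z_j^T.$$

This matrix permutes the $z_j$ cyclically and fixes their orthogonal complement. Its first column is $z_k$, whose entries are at most $2/\sqrt p$. Its other columns have $\ell_1$ norm at most $3$, and its rows have $\ell_1$ norm at most $4$. Hence $\||H_p|\|\le1+\sqrt{12}<5$.

Householder QR gives an orthonormal basis $Q_0$ of $\mathcal N$ that consists of columns of a product of at most $m$ reflections. That product differs from $I$ by a matrix of rank at most $m$ and norm at most $2$. So $Q_0=E+F$, where $E$ consists of distinct unit columns and $\|F\|_F^2\le4m$. In particular $\||Q_0|\|\le1+2\sqrt m\le3\sqrt m$.

Put $g_v=n\|Fe_v\|^2/(16m)$. Then $\sum_vg_v\le n/4$, and column $v$ of $Q_0$ has $\ell_1$ norm at most $1+4\sqrt{mg_v}$. Call the column *heavy* if $g_v>1$, and *light* otherwise. Make each heavy column the first in a group of $p=\lceil g_v\rceil$ columns, the others being light. The groups can be chosen disjoint, since their sizes total at most $n/2\le n-m$.

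Multiply each group on the right by $H_p^T$, and call the resulting basis $Q$. Then $\||Q|\|\le15\sqrt m$. Each altered column has $\ell_1$ norm at most

$$\frac2{\sqrt p}\cdot5\sqrt{mp}+4\cdot5\sqrt m=30\sqrt m,$$

and each unaltered column has $\ell_1$ norm at most $5\sqrt m$. ∎

The next lemma is a version of Bansal's sub-isotropic rounding [2], and its duality step is due to Bansal and Garg [3]. We include a proof because we need finite support.

**Lemma 5.2.** Let $q\in\mathcal N$, and let $p_i\in(0,1]$ be given for $i$ in the support of $q$. There is a finitely supported random vector $w\in\mathcal N$, always having at most $\sum_ip_i+2m+1$ nonzeros, such that

$$\mathbb E(w-q)(w-q)^T\preceq2\operatorname{Diag}\big(q_i^2(1-p_i)/p_i\big).$$

The diagonal entries outside the support of $q$ are understood to be zero.

*Proof.* We first claim that every subspace $\mathcal F\subseteq\mathbb R^k$ of dimension at least $k/2>0$ contains the range of some nonzero $U\succeq0$ with $U\preceq2\operatorname{Diag}U$.

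Suppose not. Then the matrices $2\operatorname{Diag}U-U$, for $U\succeq0$ of trace one with range in $\mathcal F$, form a compact convex set disjoint from the semidefinite cone. Separation gives $Y\succeq0$ with $z^TYz>2z^T(\operatorname{Diag}Y)z$ for all unit $z\in\mathcal F$. After a small perturbation we may assume $Y\succ0$. Scaled to have unit diagonal, $Y$ has trace $k$ and at least $k/2$ eigenvalues greater than $2$. This is impossible, and the claim follows.

Now work on the support of $q$. Let $\mathcal P$ be the polytope of vectors $x$ with

$$0\le x_i\le1,\qquad\sum_ix_i=\sum_ip_i,\qquad(q_ix_i/p_i)_i\in\mathcal N.$$

Consider random vectors $X\in\mathcal P$ with mean $p$ and $\operatorname{Cov}X\preceq2\operatorname{Diag}\operatorname{Cov}X$. The constant $X=p$ is one of them. Choose one that maximizes $\mathbb E\|X\|^2$. By compactness of the set of first and second moments, and by Carathéodory's theorem, a finitely supported maximizer exists.

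Suppose that an atom $x$ has $k\ge2m+2$ coordinates in $(0,1)$. The directions supported on these coordinates that preserve the $m+1$ equations form a space of dimension at least $k/2$. Take $U$ from the claim, and a finitely supported $Z$ with mean zero and covariance $U$. For small $\eta>0$, replacing the atom by $x+\eta Z$ preserves all the conditions and increases $\mathbb E\|X\|^2$. This is a contradiction.

So every atom has at most $2m+1$ fractional coordinates and at most $\sum_ip_i$ ones. Put $w_i=q_iX_i/p_i$ and use $\operatorname{Var}X_i\le p_i(1-p_i)$. ∎

To avoid a factor $\log n$ we use the following result.

**Theorem 5.2** (Marcus, Spielman and Srivastava [11, Theorem 1.4])**.** Let $\xi_v$ be finitely many independent, finitely supported random vectors with $\sum_v\mathbb E\xi_v\xi_v^T=I$ and $\mathbb E\|\xi_v\|^2\le\eta$. Then $\|\sum_v\xi_v\xi_v^T\|\le(1+\sqrt\eta)^2$ with positive probability. ∎

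The conclusion also holds if $\sum_v\mathbb E\xi_v\xi_v^T\preceq I$, as one sees by adding short deterministic vectors.

**Theorem 5.3 (Nearly Orthonormal Sparse Bases).** Let $0<\epsilon<1$. Every subspace $\mathcal N\subset\mathbb R^n$ of codimension $m\ge1$ has a basis with $O(m/\epsilon^2)$ nonzeros per column and all singular values in $[1-\epsilon,1+\epsilon]$.

*Proof.* Take $Q$ from Lemma 5.1. Put $G=|Q|$, $\Lambda=30\sqrt m$ and $t=8\Lambda^2/\epsilon^2$. Since $\|G\|<\Lambda$, the Neumann series shows that $y=(\Lambda^2I-GG^T)^{-1}e$ is positive. It satisfies $GG^Ty\le\Lambda^2y$ entrywise.

For $G_{iv}>0$ define

$$p_{iv}=\min\Big\{1,\ \frac{tG_{iv}}{(G^Te)_v}+\frac{tG_{iv}y_i}{(G^Ty)_v}\Big\},\qquad c_{iv}=G_{iv}^2\,\frac{1-p_{iv}}{p_{iv}},$$

and let $p_{iv}=c_{iv}=0$ otherwise. Then $\sum_ip_{iv}\le2t$. We have $c_{iv}=0$ when $p_{iv}=1$. Using each of the two summands in turn therefore gives

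$$\sum_ic_{iv}\le\frac{(G^Te)_v^2}t\le\frac{\epsilon^2}8,\qquad\sum_vc_{iv}\le\frac{(GG^Ty)_i}{ty_i}\le\frac{\epsilon^2}8.$$

Apply Lemma 5.2 independently to the columns $q_v$ of $Q$. This gives a random matrix $W$ whose columns $w_v$ lie in $\mathcal N$ and have at most $2t+2m+1$ nonzeros. The vectors $\xi_v=2(w_v-q_v)/\epsilon$ satisfy $\mathbb E\|\xi_v\|^2\le1$ and $\sum_v\mathbb E\xi_v\xi_v^T\preceq I$.

By Theorem 5.2, some outcome has $\|\sum_v\xi_v\xi_v^T\|\le4$, that is, $\|W-Q\|\le\epsilon$. The singular values of this $W$ lie in $[1-\epsilon,1+\epsilon]$, so it is a basis of $\mathcal N$. ∎

**Remark 5.1.** For fixed $\epsilon$, the order $m$ is optimal by Theorem 5.1. A power of $1/\epsilon$ is also necessary. Let $W$ be an $(s,\infty)$-basis of $e^\perp$ with singular values in $[1-\epsilon,1+\epsilon]$. The matrix $I-WW^T$ has at most $ns^2$ nonzeros, and its entries sum to $n$. One of its eigenvalues is $1$, and the others have modulus at most $3\epsilon$. Hence

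$$n/s^2\le\|I-WW^T\|_F^2\le1+9n\epsilon^2,$$

so $s=\Omega(\min\{1/\epsilon,\sqrt n\})$.

## 6 Conclusion

We have determined, up to absolute constants, the worst case trade-off between sparsity and conditioning in the elimination step for eTRS. After column scaling, the basis of [12] is optimal in the worst case among bases with two nonzeros per column. Three nonzeros per column, or three per row, give a bounded condition number. The latter choice also keeps the projected Hessian and the trust region matrix sparse. These bounds count stored entries and do not control fill in a later factorization.

Three questions remain for $m$ constraints. Theorem 5.3 is an existence result, and we give no efficient algorithm for it. The best exponent of $1/\epsilon$ lies between one and two. Finally, we do not know whether a polynomial number of nonzeros per row, in terms of $m$, can always give a bounded condition number. That would keep the reduced Hessians of sequential quadratic programming sparse for a growing number of dense constraints.

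## Bibliography

[1] D. Achlioptas and F. McSherry. Fast computation of low-rank matrix approximations. *J. ACM*, 54(2), 2007.

[2] N. Bansal. On a generalization of iterated and randomized rounding. In *Proc. 51st ACM STOC*, 2019.

[3] N. Bansal and S. Garg. Algorithmic discrepancy beyond partial coloring. In *Proc. 49th ACM STOC*, 2017.

[4] G.-S. Cheon and B.L. Shader. Sparse orthogonal matrices and the Haar wavelet. *Discrete Appl. Math.*, 101:63–76, 2000.

[5] T.F. Coleman and A. Pothen. The null space problem I. Complexity. *SIAM J. Algebraic Discrete Methods*, 7:527–537, 1986.

[6] O. Gabber and Z. Galil. Explicit constructions of linear-sized superconcentrators. *J. Comput. System Sci.*, 22:407–420, 1981.

[7] J.R. Gilbert and M.T. Heath. Computing a sparse basis for the null space. *SIAM J. Algebraic Discrete Methods*, 8:446–459, 1987.

[8] S.A. Goreinov, E.E. Tyrtyshnikov, and N.L. Zamarashkin. A theory of pseudoskeleton approximations. *Linear Algebra Appl.*, 261:1–21, 1997.

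[9] S. Hoory, N. Linial, and A. Wigderson. Expander graphs and their applications. *Bull. Amer. Math. Soc.*, 43:439–561, 2006.

[10] J.S. Howell. Prestructuring sparse matrices with dense rows and columns via null space methods. arXiv:1508.06260, 2015.

[11] A.W. Marcus, D.A. Spielman, and N. Srivastava. Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem. *Ann. of Math.*, 182:327–350, 2015.

[12] M. Salahi, A. Taati, and H. Wolkowicz. Local nonglobal minima for solving large scale extended trust region subproblems. *Comput. Optim. Appl.*, 66:223–244, 2017. Section numbers refer to arXiv:1512.07628.

[13] J. Scott and M. Tůma. Solving large linear least squares problems with linear equality constraints. arXiv:2106.13142, 2021.
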